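# Average Linkage on a Line: Constant Ratio for Slowly Growing Costs, Polynomial Ratio for Dasgupta's Objective

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A hierarchical clustering arranges data points in a binary tree so that similar points meet far below the root. A standard way to build one is Average Linkage, which keeps merging the two clusters of largest average similarity. Dasgupta [Das16] made the quality of such trees measurable. In his objective every pair of points pays its similarity times the size $x$ of the smallest cluster containing it. He also proposed replacing $x$ by an increasing function $g(x)$, such as $\ln(1+x)$.

For arbitrary similarities Average Linkage performs poorly. Its ratio for Dasgupta's objective is $\Omega(n^{1/3})$ [CKMM19], and for the dual revenue objective it guarantees exactly $1/3$, as a random tree does [MW17, CCN19]. For points on a line, Charikar et al. [CCNY19] proved a revenue guarantee of $1/2$ and asked whether $3/4$ holds. Herold [Her21] found experimentally that on small one-dimensional inputs Average Linkage is optimal much more often than recursive Sparsest Cut. For Dasgupta's objective itself, we know of no earlier sublinear upper bound or superconstant lower bound on its ratio on a line.

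We show that on a line the behaviour of Average Linkage changes with the growth of $g$.

- If $g$ grows no faster than $x^{0.74}$, then Average Linkage is a **constant-factor approximation**. This holds for every monotone similarity measure and for all such $g$ at once (Theorem 6).
- If $g(x)=x^\theta$ with $0.867\le\theta\le 1$, then its ratio is **polynomial in $n$**, even for the Gaussian kernel (Theorem 12). For Dasgupta's objective the worst-case ratio lies between $\Omega(n^{0.133})$ and $O(n^{0.258})$.
- For the Gaussian kernel its revenue ratio tends to $1$ whenever each interval of one bandwidth holds $o(n)$ points (Corollary 8). The general guarantee $1/2$ is not tight (Corollary 9).

We do not determine the exact exponent at which the behaviour changes, and the $3/4$ question remains open in general. Section 2 fixes the notation, Section 3 proves the structural lemmas, and Section 4 analyzes the algorithm.

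## 2 Definitions

Let $V=\{1,\dots,n\}$ carry symmetric similarities $w_{ij}\ge 0$ of total weight $W=\sum_{i<j}w_{ij}>0$. A *Hierarchical Clustering* (HC) is a rooted binary tree $\mathcal T$ with leaf set $V$. We write $T(i,j)$ for its smallest cluster containing $i$ and $j$. For a non-negative, non-decreasing function $g$, let

$$\mathcal F_g(\mathcal T)=\sum_{i<j}w_{ij}\,g(|T(i,j)|),\qquad \Lambda_g=\sum_{i<j}w_{ij}\,g(j-i).$$

The minimum of $\mathcal F_g$ over all trees is $\mathrm{OPT}_g$. For $g(x)=x^\theta$ we write $\mathcal F_\theta$, $\Lambda_\theta$ and $\mathrm{OPT}_\theta$. *Dasgupta's objective* is $\mathcal F^-=\mathcal F_1$. Its dual is the *revenue* $\mathcal F^+=nW-\mathcal F^-$, whose maximum is $\mathrm{OPT}^+$.

In *1D-HC* we are given real numbers $v_1\le\dots\le v_n$, and $w_{ij}=f(|v_i-v_j|)$ for a non-increasing function $f$. The *Gaussian kernel* with bandwidth $\sigma$ is $f(x)=e^{-x^2/(2\sigma^2)}$. We omit its normalizing factor, which does not affect ratios. Every 1D-HC instance satisfies

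$$w_{ik}\le\min\{w_{ij},w_{jk}\}\qquad\text{for } i<j<k. \tag{1}$$

Our guarantees for general $f$ use only (1), so they hold for all Robinson similarity matrices.

For disjoint sets $A$ and $B$ let

$$w_{A,B}=\sum_{i\in A,\,j\in B}w_{ij},\qquad w(A,B)=\frac{w_{A,B}}{|A||B|}.$$

We write $A<B$ if every element of $A$ is smaller than every element of $B$.

*Average Linkage* starts from singletons and repeatedly merges two clusters that maximize $w(A,B)$. By Lemma 2 below, the maximum is attained by two neighbouring intervals. As in [CCNY19, Her21], the algorithm merges such a pair, so its clusters are always intervals. Remaining ties are broken arbitrarily. The resulting tree is $\mathcal T_{AL}$.

We call $g$ *$\theta$-slow* if, on the positive integers, $g$ is non-decreasing and $g(x)/x^\theta$ is non-increasing. For example, $\sqrt x$ and $\ln(1+x)$ are $0.74$-slow. Finally, let

$$\rho=\rho(\theta)=\theta\int_1^2x^\theta\,dx=\frac{\theta\,(2^{1+\theta}-1)}{1+\theta}.$$

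For $\theta>0$ we have $\rho<1$ exactly when $\theta(2^\theta-1)<1/2$, that is, when $\theta<\theta_0=0.7426\ldots$

## 3 Structural properties of 1D-HC

### 3.1 The sorted order bounds every tree

The first lemma applies to all trees, including those whose clusters are not intervals. It also follows from a theorem of Laurent and Seminaroti [LS15] on quadratic assignment. We give a direct proof.

**Lemma 1.** *For every 1D-HC instance and every non-decreasing $g$ we have $\Lambda_g\le \mathrm{OPT}_g$.*

*Proof.* Fix a tree and a point $i$. The clusters $T(i,j)$ with $j>i$ are nested, so the $r$-th smallest of them has more than $r$ elements. By (1), the weights $w_{i,i+r}$ are non-increasing in $r$. The rearrangement inequality gives

$$\sum_{j>i}w_{ij}\,g(|T(i,j)|)\ge\sum_{r=1}^{n-i}w_{i,i+r}\,g(r).$$

Summing over $i$ proves the claim. $\square$

### 3.2 A cluster shields the points behind it

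The next observation is also used in [CCNY19, Her21].

**Lemma 2.** *If $A<B<\{k\}$ or $\{k\}<B<A$, then $w(A,\{k\})\le w(A,B)$.*

*Proof.* By (1) we have $w_{ik}\le w_{ij}$ for all $i\in A$ and $j\in B$. We average over $i$ and $j$. $\square$

### 3.3 A function of two cluster sizes

Our analysis charges each pair of points according to the sizes of its two current clusters. Fix $0<\theta<\theta_0$ and $t\ge1$, and let $p=2+\theta$. For real $x,y\ge 0$ define

$$g_t(x)=\min\{x,t\}^\theta,\qquad N(x,y)=(x^p+y^p)^{1/p},\qquad \varphi(x,y)=g_t(N(x,y)).$$

The function $g_t$ is concave and non-decreasing, and $g_t(0)=0$. In particular,

$$g_t(ux)\ge u\,g_t(x)\qquad\text{for } 0\le u\le1. \tag{2}$$

**Lemma 3.** *For $s\ge x>0$ and $y>0$ we have*

*(a)* $\ \tfrac12\, g_t(x+y)\le\varphi(x,y)\le g_t(x+y)$,

*(b)* $\ 0\le\varphi(s,y)-\varphi(x,y)\le g_t(s)-g_t(x)\le\frac{s-x}{s}\,g_t(s)$.

*Proof.* Part (a) follows from $(x+y)/2\le N(x,y)\le x+y$ and (2).

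Since $N$ is a norm, $0\le N(s,y)-N(x,y)\le s-x$. Also $N(x,y)\ge x$. Monotonicity and concavity of $g_t$ give the first two inequalities of (b). The last one is (2) with $u=x/s$. $\square$

The following inequality is the core of the upper bound.

**Lemma 4.** *Let $a,b,\ell,d>0$ and $s=a+b$. Then*

$$\frac da\bigl(\varphi(s,d)-\varphi(b,d)\bigr)+\frac \ell b\bigl(\varphi(s,\ell)-\varphi(a,\ell)\bigr)\le\rho\,\varphi(a,b).$$

*Proof.* The AM–GM inequality gives $N(x,y)^2\ge2^{2/p}xy$. With $c=\theta\,2^{-2/p}$ it follows that

$$y\,\frac{\partial}{\partial x}N(x,y)^\theta=\frac{\theta\,x^{1+\theta}\,y}{N(x,y)^2}\le c\,x^\theta .$$

The function $\varphi$ is continuous and piecewise smooth in $x$, and it is constant in $x$ for $x\ge t$. Hence $y\,\partial_x\varphi(x,y)\le c\,g_t(x)$ wherever the derivative exists. So the left side of the claim is at most

$$\begin{aligned}
\frac ca\int_b^s g_t(x)\,dx+\frac cb\int_a^s g_t(x)\,dx
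&=c\int_0^1\bigl(g_t(b+ua)+g_t(a+ub)\bigr)\,du\\
&\le 2c\int_0^1 g_t\Bigl((1+u)\frac s2\Bigr)\,du,
\end{aligned}$$

where the last step uses concavity. Call this bound $I$. We distinguish two cases.

- $N(a,b)\le t$. The power mean inequality gives $s/2\le2^{-1/p}N(a,b)$. Since $2c\cdot2^{-\theta/p}=\theta$, we get
$$I\le 2c\cdot 2^{-\theta/p}\,N(a,b)^\theta\int_1^2x^\theta\,dx=\rho\,\varphi(a,b).$$

- $N(a,b)>t$. Then $I\le2c\,t^\theta=2c\,\varphi(a,b)$, and $2c=\theta\,2^{\theta/p}\le\theta\,2^{\theta/2}$. For $x\in[1,2]$ we have
$$\tfrac12\bigl(x^\theta+(3-x)^\theta\bigr)\ge\bigl(x(3-x)\bigr)^{\theta/2}\ge2^{\theta/2}.$$
Integrating over $[1,2]$ shows $\theta\,2^{\theta/2}\le\rho$. $\square$

## 4 Average Linkage

### 4.1 Average Linkage has constant ratio for slow costs

Charikar et al. [CCNY19] compare each merge with the competing merges on its left and right. We use the same comparison with a different potential. Apart from a term that Lemma 1 pays for, every merge removes more charge than it creates.

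**Lemma 5.** *For every 1D-HC instance, every $0<\theta<\theta_0$ and every $t\ge1$,*

$$\mathcal F_{g_t}(\mathcal T_{AL})\le\frac{128}{(1-\rho)^2}\,\Lambda_{g_t}.$$

*Proof.* Let $C(i)$ be the current cluster of $i$. As long as $C(i)\ne C(k)$, the pair $\{i,k\}$ carries the charge $w_{ik}\,\varphi(|C(i)|,|C(k)|)$. Let $S$ be the sum over all pairs of their charge just before they are joined:

$$S=\sum_{\text{merges }(A,B)}w_{A,B}\,\varphi(|A|,|B|).$$

By Lemma 3(a), $\mathcal F_{g_t}(\mathcal T_{AL})\le2S$. Moreover, $S$ equals the sum of the initial charges and of all increases during the run. We bound these increases, using $\varepsilon=(1-\rho)/16$.

Consider a merge of $A<B$. Put $a=|A|$, $b=|B|$, $s=a+b$ and $h=w(A,B)$. Then $w_{A,B}=hab$, and any two current clusters have average similarity at most $h$. The merge changes only the charges of pairs $\{i,k\}$ with $i\in A\cup B$ and $k\notin A\cup B$. We split these pairs into three types, according to the clusters just before the merge.

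*Type 1: $C(i)$ and $C(k)$ are neighbours.* Let $L$ be the left neighbour of $A$ and $D$ the right neighbour of $B$, with sizes $\ell$ and $d$. We have $w_{B,D}\le hbd$ and $w_{L,A}\le h\ell a$. By Lemma 4, the total increase is at most

$$hbd\,\bigl(\varphi(s,d)-\varphi(b,d)\bigr)+h\ell a\,\bigl(\varphi(s,\ell)-\varphi(a,\ell)\bigr)\le\rho\,w_{A,B}\,\varphi(a,b).$$

If a neighbour does not exist, a non-negative term drops out and the bound remains true.

*Type 2: $C(i)$ and $C(k)$ are not neighbours, and $|i-k|\le\varepsilon s$.* At most $2\varepsilon s$ points $k$ occur in such pairs, because $A\cup B$ is an interval. A neighbour of $C(i)$ lies between $C(i)$ and $k$, so Lemma 2 gives $w_{C(i),\{k\}}\le h\,|C(i)|$. By Lemma 3, the total increase is at most

$$2\varepsilon s\Bigl(hb\cdot\frac as\,g_t(s)+ha\cdot\frac bs\,g_t(s)\Bigr)=4\varepsilon\,w_{A,B}\,g_t(s)\le8\varepsilon\,w_{A,B}\,\varphi(a,b).$$

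*Type 3: all remaining pairs.* These satisfy $s<|i-k|/\varepsilon$. We sum their increases pair by pair over the whole run. Fix $\{i,k\}$ and let $\delta=|i-k|$. When $C(i)$ grows from size $x$ to size $s$, the charge rises by at most $w_{ik}(g_t(s)-g_t(x))$, by Lemma 3(b). Over the steps with $s<\delta/\varepsilon$, these bounds telescope to at most $w_{ik}(g_t(\delta/\varepsilon)-g_t(1))$. The same holds for the growth of $C(k)$. The initial charge is at most $w_{ik}\,g_t(2)\le 2w_{ik}\,g_t(1)$. So the initial charge and all type 3 increases of this pair add up to at most

$$2w_{ik}\,g_t(\delta/\varepsilon)\le\frac2\varepsilon\,w_{ik}\,g_t(\delta).$$

Adding the three bounds yields

$$S\le(\rho+8\varepsilon)\,S+\frac2\varepsilon\,\Lambda_{g_t}.$$

Since $1-\rho-8\varepsilon=8\varepsilon$, we get $2S\le\Lambda_{g_t}/(2\varepsilon^2)=128\,\Lambda_{g_t}/(1-\rho)^2$. $\square$

**Theorem 6.** *Let $0<\theta<\theta_0$ and $C_\theta=256/(1-\rho(\theta))^2$. For every 1D-HC instance and every $\theta$-slow function $g$,*

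$$\mathcal F_g(\mathcal T_{AL})\le C_\theta\,\Lambda_g\le C_\theta\,\mathrm{OPT}_g.$$

*Proof.* We use the standard passage to a concave majorant. Let

$$\hat g(x)=\min_{y\in\{1,\dots,n\}}g(y)\bigl(1+(x/y)^\theta\bigr).$$

Let $x\in\{1,\dots,n\}$. Taking $y=x$ shows $\hat g(x)\le2g(x)$. Since $g$ is $\theta$-slow, $g(x)\le g(y)\max\{1,(x/y)^\theta\}$ for every $y$, so $g(x)\le\hat g(x)$.

As a function of $z=x^\theta$, the function $\hat g$ is concave, non-decreasing and non-negative on $[0,\infty)$. So the polygonal line through $(0,0)$ and the points $(x^\theta,\hat g(x))$, $x=1,\dots,n$, is concave and non-decreasing. It is therefore a non-negative combination of the functions $\min\{z,t^\theta\}$ with $t=1,\dots,n$.

Thus on $\{1,\dots,n\}$ the function $\hat g$ is a non-negative combination of $g_1,\dots,g_n$. By Lemma 5,

$$\mathcal F_g(\mathcal T_{AL})\le\mathcal F_{\hat g}(\mathcal T_{AL})\le\tfrac12C_\theta\,\Lambda_{\hat g}\le C_\theta\,\Lambda_g .$$

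Lemma 1 completes the proof. $\square$

### 4.2 Consequences for Dasgupta's objective and its dual

**Corollary 7.** *For every 1D-HC instance and every $0<\theta<\theta_0$,*

$$\frac{\mathcal F^-(\mathcal T_{AL})}{nW}\le C_\theta\Bigl(\frac{\Lambda_1}{nW}\Bigr)^{\theta}\le C_\theta\Bigl(\frac{\mathrm{OPT}_1}{nW}\Bigr)^{\theta}.$$

*In particular, Average Linkage is an $O(n^{0.258})$-approximation for Dasgupta's objective. If $\mathrm{OPT}^+\ge(1-\varepsilon)nW$, then $\mathcal F^+(\mathcal T_{AL})\ge(1-C_\theta\,\varepsilon^\theta)\,nW$.*

*Proof.* For $x\le n$ we have $x\le n^{1-\theta}x^\theta$. Theorem 6 and Jensen's inequality give

$$\mathcal F^-(\mathcal T_{AL})\le C_\theta\,n^{1-\theta}\Lambda_\theta\le C_\theta\,(nW)^{1-\theta}\Lambda_1^\theta .$$

Together with Lemma 1 this proves the displayed claim. Since $W\le\Lambda_1\le\mathrm{OPT}_1$, the approximation ratio is at most $C_\theta\,n^{1-\theta}$, and we take $\theta=0.742$. The last statement follows from $\mathcal F^+=nW-\mathcal F^-$. $\square$

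Charikar et al. [CCNY19] bound the revenue ratio by $3/4$ using four widely spaced points. Large inputs of that kind cannot cause such a loss.

**Corollary 8.** *Consider 1D-HC with the Gaussian kernel. If every closed interval of length $\sigma$ contains at most $m$ points, then*

$$\mathcal F^+(\mathcal T_{AL})\ge\bigl(1-O((m/n)^{0.74})\bigr)\,\mathrm{OPT}^+.$$

*Proof.* We have $v_{j+m}-v_j>\sigma$, so $w_{i,j+m}\le e^{-1/2}w_{ij}$ for $i<j\le n-m$. We group the indices $j>i$ into consecutive groups of $m$ and obtain

$$\sum_{j>i}w_{ij}(j-i)\le\sum_{r\ge0}(r+1)\,m\,e^{-r/2}\sum_{j>i}w_{ij}\le7m\sum_{j>i}w_{ij}.$$

Hence $\Lambda_1\le7mW$. Now apply Corollary 7 and $\mathrm{OPT}^+\le nW$. $\square$

For all other instances we gain at least a little over $1/2$. The constant given by the proof is very small.

**Corollary 9.** *There is an absolute constant $c>0$ such that Average Linkage is a $(1/2+c)$-approximation for the revenue in 1D-HC.*

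*Proof.* Assume $n\ge3$. The revenue of a tree is the sum, over all triples $i<j<k$, of the weight of the pair joined first. In $\mathcal T_{AL}$ this pair is $\{i,j\}$ or $\{j,k\}$. Let $x$ be its weight, let $y$ be the weight of the other of these two pairs, and let $z=w_{ik}$. Write $X,Y,Z$ for the sums over all triples. Then $X=\mathcal F^+(\mathcal T_{AL})$ and $Z=\Lambda_1-W$. By (1), $\mathrm{OPT}^+\le\sum\max\{x,y\}$.

Following [CCNY19], consider a merge of $A<B$ with $h=w(A,B)$, and let $R$ be the set of points to the right of $B$. Over the triples in $A\times B\times R$,

$$\sum y=|A|\,w_{B,R}\le h\,|A||B||R|=\sum x .$$

The same holds on the left. Thus $Y\le X$, and $\max\{x,y\}\le x+y-z$ gives

$$\mathrm{OPT}^+\le2X-Z. \tag{3}$$

The first merge joins a pair of maximum weight $w_{\max}$, so its $n-2$ triples have $\max\{x,y\}=x$. Bounding the other merges as above and using $X\le(n-2)\binom n2w_{\max}$, we get

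$$\mathrm{OPT}^+\le2X-(n-2)\,w_{\max}\le(2-2/n^2)\,X. \tag{4}$$

Define $\varepsilon$ by $C_{1/2}\sqrt\varepsilon=1/4$. If $\Lambda_1\le\varepsilon nW$, then Corollary 7 gives $X\ge\frac34nW\ge\frac34\mathrm{OPT}^+$. If $\Lambda_1>\varepsilon nW$ and $n\ge2/\varepsilon$, then $Z\ge\varepsilon nW/2\ge\varepsilon X/2$ and we use (3). If $n<2/\varepsilon$, we use (4). In every case $\mathrm{OPT}^+\le(2-\varepsilon^2/2)\,X$. $\square$

### 4.3 Average Linkage has polynomial ratio for Dasgupta's objective

We first construct a weighted path and then realize it with the Gaussian kernel. The algorithm will postpone one edge until the last merge, although this edge is polynomially heavier than the average edge.

Let $n=2^r$. The *blocks* are $V$ and, recursively, the two halves of every block with at least two points. The halves of a block are *siblings*, and the block is their *parent*. A *path weighting* gives positive weights to the pairs $\{i,i+1\}$ and weight $0$ to all other pairs.

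For a block $Q$ with $|Q|\ge2$, let $\omega(Q)$ be the weight of the edge between its halves. The *left spine* of $Q$ consists of the blocks with at least two points that lie in the left half of $Q$ and contain the last point of that half. The *right spine* is defined symmetrically. We call a path weighting *forcing* if every such $Q$ satisfies two conditions:

- all blocks $Q'$ on both spines of $Q$ have $\omega(Q')>\omega(Q)/2$;
- on at least one of the two spines, all blocks $Q'$ have $\omega(Q')>\omega(Q)$.

For a block $B$ with parent $Q$, let $\eta(B)=\omega(Q)/|B|^2$. This is the average similarity of $B$ and its sibling. The next proof is a variant of the usual argument about reciprocal nearest neighbours (see [Mül11]).

**Lemma 10.** *Consider a forcing path weighting and a partition $\mathcal P$ of $V$ into at least two blocks. Let $H$ be the largest average similarity of two siblings in $\mathcal P$. Then $\eta(B)\le H$ for all $B\in\mathcal P$, and $w(B,D)<H$ for all distinct $B,D\in\mathcal P$ that are not siblings.*

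*Proof.* Let $B$ have parent $Q$, and let $Q$ have parent $R$. Since $Q$ lies on a spine of $R$,

$$\eta(B)>\frac{\omega(R)}{2|B|^2}=2\eta(Q).$$

So $\eta$ increases towards the leaves. Now let $B\in\mathcal P$. Its parent is a union of members of $\mathcal P$, and a smallest such member $B'$ has its sibling in $\mathcal P$. Therefore $H\ge\eta(B')\ge\eta(B)$.

Let $B<D$ be members of $\mathcal P$ that are not siblings. If they are not neighbours, then $w(B,D)=0$. Otherwise the edge between them joins the halves of some block $Q$, and $w(B,D)=\omega(Q)/(|B||D|)$. We distinguish two cases.

- $|B|=|D|$. Neither block is a half of $Q$, so their parents lie on the two spines of $Q$. By the second condition, $\max\{\eta(B),\eta(D)\}>\omega(Q)/|B|^2=w(B,D)$.

- $|B|\ne|D|$, say $2|B|\le|D|$. The parent of $B$ lies on a spine of $Q$. By the first condition, $\eta(B)>\omega(Q)/(2|B|^2)\ge w(B,D)$.

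In both cases $w(B,D)<H$. $\square$

One spine of each block needs only half the weight. This saving can be compounded from level to level. Let

$$\lambda=\frac{1+\sqrt7}{2},\qquad\beta=\log_2\lambda=0.8662\ldots$$

**Lemma 11.** *For every $n=2^r\ge2$ there is a forcing path weighting with $\omega(V)=1$ and $W\le5n^\beta$.*

*Proof.* We label each block with a pair of numbers. The block $V$ gets $(1,1)$, and the labels of the halves are given by the following table.

| block | left half | right half |
|---|---|---|
| $(\mu,\ \mu)$ | $(\mu,\ \mu)$ | $(\mu/2,\ \mu)$ |
| $(\mu,\ \mu/2)$ | $(\mu,\ \mu)$ | $(\mu/2,\ \mu/2)$ |
| $(\mu/2,\ \mu)$ | $(\mu/2,\ \mu/2)$ | $(\mu,\ \mu)$ |

Let $\mu(Q)$ be the larger entry in the label of $Q$. For a block $Q$ at depth $j<r$, put

$$\omega(Q)=(1+1/r)^j\,\mu(Q).$$

A left half inherits the left entry of its parent, and a right half inherits the right entry. So all blocks on the left spine of $Q$ share the right entry of the left half of $Q$. Likewise, all blocks on the right spine share the left entry of the right half. By the table, these two entries are $\mu(Q)$ and $\mu(Q)/2$ in some order. Blocks on a spine are deeper than $Q$, so both forcing conditions hold with strict inequality.

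Let $E_j$ be the sum of $\mu(Q)$ over the blocks of depth $j$ whose two entries are equal. Let $U_j$ be the sum over the other blocks of depth $j$. Then $E_0=1$, $U_0=0$ and

$$E_{j+1}=E_j+\tfrac32U_j,\qquad U_{j+1}=E_j .$$

Since $\lambda(\lambda-1)=3/2$, induction gives $E_j+(\lambda-1)U_j=\lambda^j$. As $0<\lambda-1<1$, we obtain

$$W\le e\sum_{j<r}(E_j+U_j)\le\frac{e\,\lambda^r}{(\lambda-1)^2}\le5n^\beta.\qquad\square$$

**Theorem 12.** *For every $n=2^r\ge2$ and every $\sigma>0$ there are $n$ points on a line such that, with the Gaussian kernel and for every way of breaking ties,*

$$\frac{\mathcal F_\theta(\mathcal T_{AL})}{\mathrm{OPT}_\theta}=\Omega\Bigl(\frac{n^{\theta-\beta}}{\log n}\Bigr)\qquad\text{for all }\beta<\theta\le1.$$

*In particular, the ratio for Dasgupta's objective is $\Omega(n^{0.133})$.*

*Proof.* Take the weighting of Lemma 11, and let $\omega_i$ be the weight of $\{i,i+1\}$.

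We first build a good tree $\mathcal T'$ for this path from the top down. An interval of $s\ge2$ points has at least $s/4$ edges whose removal leaves at most $2s/3$ points on each side. We cut the lightest of them. Its contribution to $\mathcal F^-$ is $s$ times its weight, which is at most four times the total weight inside the interval. Each edge lies in at most $\log_{3/2}n$ intervals of the recursion. So for the path weights,

$$\mathcal F^-(\mathcal T')\le20\,n^\beta\log_{3/2}n .$$

For small $\tau>0$, place points with

$$v_{i+1}-v_i=\sigma\sqrt{2\ln\frac1{\tau\omega_i}} .$$

Their Gaussian similarities satisfy $w_{i,i+1}=\tau\omega_i$. For $j\ge i+2$ they satisfy $w_{ij}\le\tau^2\omega_i\omega_{i+1}$. Hence $w/\tau$ converges to the path weighting as $\tau\to0$.

There are finitely many partitions into blocks, and the inequalities $w(B,D)<H$ of Lemma 10 are strict. For small enough $\tau$ they therefore hold for the Gaussian similarities too. By induction, Average Linkage then merges only siblings. Its last merge joins the two halves of $V$, so

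$$\mathcal F_\theta(\mathcal T_{AL})\ge\tau\,\omega(V)\,n^\theta=\tau\,n^\theta .$$

For small enough $\tau$ we also have $\mathrm{OPT}_\theta\le\mathcal F^-(\mathcal T')\le21\,\tau\,n^\beta\log_{3/2}n$. Dividing proves the claim. $\square$

Recursive Sparsest Cut with exact cuts has constant ratio for Dasgupta's objective on all inputs [CC17, CKMM19]. So on the instances of Theorem 12 it beats Average Linkage by a polynomial factor, in contrast to the small random inputs of [Her21]. On the same instances, Corollary 8 with $m=1$ shows that the revenue ratio of Average Linkage tends to $1$.

### 4.4 The constant ratio fails in three dimensions

Lemma 10 also shows that Theorem 6 does not extend to all fixed dimensions, even for small exponents.

**Theorem 13.** *For every fixed $0<\theta<1$, Average Linkage has worst-case ratio $n^{\Omega(1)}$ for $\mathcal F_\theta$ on points in $\mathbb R^3$ with the Gaussian kernel.*

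*Proof.* Let $M=2^r$. On a path with $M$ points, the weighting $\omega(Q)=(1+1/r)^{\text{depth}(Q)}\in[1,e]$ is forcing. Realize it by coordinates $v_1<\dots<v_M$ as in Theorem 12, and choose $z$ with $f(z)=\tau/2$.

For every even $j$ take the *row* $\{(v_i,v_j,0):1\le i\le M\}$. For every even $i$ take the *column* $\{(v_i,v_j,z):1\le j\le M\}$. This gives $n=M^2$ points. In the limit of $w/\tau$ for $\tau\to0$, each row and each column is a copy of the path. Each row is joined to each column by one *contact* of weight $1/2$, and all other weights vanish. As before, it suffices to argue with strict inequalities for the limit weights.

Suppose all current clusters are blocks of rows or columns, and some row or column is not yet complete. Let $B$ be a smallest cluster. By Lemma 10, the best pair of siblings has average similarity at least $1/|B|^2$, and it beats all non-sibling pairs within a row or column. Every other pair has average similarity at most $1/(2|B|^2)$. So Average Linkage completes all rows and columns before it joins any of the $M^2/4$ contacts. Hence $\mathcal F_\theta(\mathcal T_{AL})=\Omega(M^{2+\theta})$.

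For comparison, recursively split the square of index pairs $(i,j)$ into four equal squares, using two levels of binary splits. A square of side $\ell$ holds at most $2\ell^2$ points, and splitting it cuts weight $O(\ell)$. A square of side $1$ holds at most one contact. This tree costs

$$O\Bigl(\sum_{\ell=1,2,4,\dots,M}\frac{M^2}{\ell^2}\cdot\ell\cdot\ell^{2\theta}\Bigr)=O\bigl(M^2\max\{1,M^{2\theta-1}\}\log M\bigr).$$

The ratio is therefore $\Omega(M^{\min\{\theta,1-\theta\}}/\log M)$. $\square$
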